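\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\calclayout
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Policy iteration with control constraints]{Policy iteration with control constraints and smooth iterates: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Kundu and Kunisch for policy iteration with control constraints. As in their work, the iterates are assumed to exist and to be smooth, and the value function to be smooth and radially unbounded. In the deterministic case the controls are admissible and the values decrease. If the gradients are equicontinuous in a domain $\Omega$, the limit solves the Hamilton-Jacobi-Bellman (HJB) equation there. It equals the value function if optimal trajectories stay in $\Omega$, or if the two functions agree on $\partial\Omega$. An example shows that this last assertion, originally stated without such a condition, is false in general. The stochastic case is treated in the same way, for nonnegative iterates which are the costs of their controls, with equicontinuous Hessians and bounded $\Omega$ for the statements about the limit.
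\end{abstract}

\maketitle

\section{Introduction}

Optimal stabilizing feedback laws for nonlinear systems are obtained from the value function $V$, which solves an HJB equation. Policy iteration replaces this equation by a sequence of linear ones. The method goes back to Howard \cite{H}, and was studied in continuous time in \cite{LL,SL}. Kundu and Kunisch \cite{KK} analyzed it for controls confined to a closed convex set. Their main result has two parts. The iteration preserves admissibility, and its values decrease to a limit $\bar V\ge V$ \cite[Proposition 1]{KK}. Under regularity assumptions on a bounded domain $\Omega$, the gradients converge, $\bar V$ solves the HJB equation, and $\bar V=V$ in $\Omega$ \cite[Proposition 2]{KK}. Their Propositions 3 and 4 are the stochastic counterparts. We refer to the arXiv version and keep its numbering of the propositions.

We recall the closest other work. Lee and Sutton \cite[Theorem 2]{LS} derive the improvement of the values directly from the extremal property of the new control, and we use this classical argument too. They assume a transversality condition and uniqueness for the HJB equation. For unconstrained controls, \cite{LPC,EAH} point out that updated trajectories may leave the computational domain, and apply Lyapunov's theorem on shrinking sublevel sets. In discrete time, Bertsekas \cite{B} identifies the limit by testing it along trajectories which approach the target, and our last step follows that idea. For discounted, uniformly nondegenerate diffusions, convergence is known without an equicontinuity assumption \cite{WZ}. That result does not cover the undiscounted, degenerate problems considered here.

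Our proof obtains stability from the definition of $V$. Along a trajectory of finite cost, $V$ is bounded by the tail of the cost integral, and so the state tends to zero. One integration then gives admissibility and monotonicity together. This replaces the compactness argument of Lyapunov theory, the computation with the projection inequality, and the separate formula for $V^{(i+1)}-V^{(i)}$ in \cite{KK}. The gradients converge by the mean value theorem. Dini's theorem is not needed, and neither are the assumptions that $\Omega$ is bounded and $\bar V\in C^1(\Omega)\cap C(\bar\Omega)$. A further integration takes the place of the uniqueness theorem quoted in \cite{KK}. We also prove that the first iterate is nonnegative outside $\Omega$, which is used there without proof.

Two points of \cite{KK} are false as stated, and we prove them in corrected form.
\begin{itemize}
\item[(a)] The equality $\bar V=V$ can fail on a bounded domain, even though all hypotheses of \cite{KK} hold (Examples 2 and 3). We show that under these hypotheses, and (b) in the stochastic case, it holds in $\Omega$ if and only if it holds on $\partial\Omega$. It always holds at points whose optimal trajectory stays in $\Omega$.
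\item[(b)] In the stochastic case the linear equations can have many smooth solutions, and monotonicity fails for an arbitrary choice (Example 1). We assume that the first iterate is nonnegative, and that afterwards the solution chosen is the cost of the current control.
\end{itemize}

Section 2 contains the deterministic case and Section 3 the stochastic one. The examples are given in Section 4 and are not used in the proofs.

\section{Feedback control of a deterministic system}

\subsection{The first order HJB equation}
The setting is that of \cite{KK}. We minimize
\begin{equation}\label{cost}
\cJ(x,u)=\int_0^\infty c(y(t),u(t))\,dt,\qquad c(x,v)=\ell(x)+v^tRv,
\end{equation}
over measurable controls with values in a closed convex set $U\subset\R^m$ containing $0$, subject to
\begin{equation}\label{state}
\dot y=f(y)+g(y)u,\qquad y(0)=x\in\R^d.
\end{equation}
The matrix $R$ is symmetric and positive definite. The functions $f,g,\ell$ are Lipschitz continuous, $g$ is bounded, $f(0)=0$, $\ell(0)=0$, and $\ell(x)>0$ for $x\ne0$. We fix a domain $\Omega$ containing the origin, suppose that an optimal control exists for each $x\in\Omega$, and set $V(x)=\inf_u\cJ(x,u)$.

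\begin{assumption}\label{A1}
$V\in C^1(\R^d)$, and $V(x)\to\infty$ as $|x|\to\infty$.
\end{assumption}

For a $C^1$ function $Z$ and a control value or feedback $v$ we write
\[
\cL_vZ=\nabla Z^t(f+gv),\qquad \cG_vZ=\cL_vZ+c(\cdot,v),\qquad
\cK Z=\cP_U\big(-\tfrac12R^{-1}g^t\nabla Z\big),
\]
where $\cP_U$ is the projection onto $U$ in the norm $\|v\|_R=(v^tRv)^{1/2}$. Up to terms independent of $v$, $\cG_vZ$ equals $\|v+\frac12R^{-1}g^t\nabla Z\|_R^2$. Hence
\begin{equation}\label{min}
\cG_{\cK Z}Z=\min_{v\in U}\cG_vZ .
\end{equation}
Being smooth, the value function solves the HJB equation
\begin{equation}\label{hjb}
\min_{v\in U}\cG_vV=0,\qquad V(0)=0.
\end{equation}
Any zero $x$ of $V$ is a minimum, so that \eqref{hjb} gives $\ell(x)\le 0$ and $x=0$. Together with Assumption \ref{A1}, this shows that
\begin{equation}\label{proper}
V(x_n)\to0\quad\Longrightarrow\quad x_n\to0 .
\end{equation}
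Finally, along any solution of \eqref{state} the chain rule gives
\begin{equation}\label{chain}
Z(y(T))+\int_0^Tc(y,u)\,dt=Z(x)+\int_0^T\cG_uZ(y)\,dt .
\end{equation}

\begin{definition}
A feedback $u:\R^d\to U$ is \emph{admissible}, $u\in\cA(\Omega)$, if it is continuous, $u(0)=0$, and its closed loop trajectories starting in $\Omega$ exist for all $t\geq0$, tend to $0$, and have finite cost.
\end{definition}

Uniqueness of closed loop trajectories will not be needed.

\begin{algo}[Policy iteration]\label{alg}
Start from $u^{(0)}\in\cA(\Omega)$. For $i=0,1,\dots$, find $V^{(i)}\in C^1(\R^d)$ such that
\begin{equation}\label{ghjb}
\cG_{u^{(i)}}V^{(i)}=0\ \text{ in }\R^d,\qquad V^{(i)}(0)=0,
\end{equation}
and put $u^{(i+1)}=\cK V^{(i)}$.
\end{algo}

As in \cite{KK}, solvability of \eqref{ghjb} is a hypothesis. Letting $T\to\infty$ in \eqref{chain}, we see that
\begin{equation}\label{eval}
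\text{a trajectory of $u^{(i)}$ which starts at $x$ and tends to $0$ has cost $V^{(i)}(x)$.}
\end{equation}

\begin{lemma}\label{L1}
Let $y$ be a maximal trajectory of a continuous feedback $u$, with $y(0)=x$. Suppose that $Z\in C^1(\R^d)$ satisfies $Z\ge0$ and $\cG_uZ\le0$ along $y$. Then $y$ exists for all $t\ge0$, has cost at most $Z(x)$, and tends to $0$.
\end{lemma}

\begin{proof}
By \eqref{chain} the cost up to any time is at most $Z(x)$. So the control is square integrable, and Gronwall's inequality excludes blow-up. By the definition of $V$ we have $V(y(T))\le\int_T^\infty c(y,u)\,dt\to0$. Now apply \eqref{proper}.
\end{proof}

The next lemma is immediate from \eqref{eval} if $u^{(0)}\in\cA(\R^d)$. For a smaller domain we use a standard connectedness argument for basins of attraction.

\begin{lemma}\label{L2}
$V^{(0)}\ge0$ in $\R^d$.
\end{lemma}

\begin{proof}
By \eqref{eval}, $Z=V^{(0)}$ is positive in $\Omega\setminus\{0\}$. Take a closed ball $B\subset\Omega$ centered at $0$. The sets $N=\{x\in B:Z(x)<\min_{\partial B}Z\}$ and $P=\{Z<0\}$ are open and disjoint, and $0\in N$. At $x\notin N$ the value $v=u^{(0)}(x)$ satisfies $\cG_v(2Z)(x)=-c(x,v)<0$. The condition $\cG_v(2Z)(x)<0$ is open in $x$ and convex in $v$. A partition of unity thus gives a smooth feedback $v:\R^d\to U$ with $\cG_v(2Z)<0$ outside $N$.

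Along its flow $Z$ strictly decreases outside $N$, so neither $N$ nor $P$ can be left. A trajectory avoiding both sets would tend to $0\in N$ by Lemma \ref{L1}, which is absurd. Hence the points flowing into $N$ and those flowing into $P$ partition $\R^d$ into two open sets. Since $\R^d$ is connected, $P$ is empty.
\end{proof}

\subsection{Convergence of the iteration}

\begin{proposition}\label{P1}
Under Assumption \ref{A1}, the iterates of Algorithm \ref{alg} satisfy $u^{(i+1)}\in\cA(\R^d)\subset\cA(\Omega)$ and $V\le V^{(i+1)}\le V^{(i)}$ in $\R^d$ for all $i\ge0$. In particular, $V^{(i)}$ decreases pointwise to a function $\bar V\ge V$.
\end{proposition}

\begin{proof}
Suppose that $V^{(i)}\ge0$, as is the case for $i=0$. Then $\nabla V^{(i)}(0)=0$, so the continuous feedback $u^{(i+1)}$ vanishes at $0$. By \eqref{min},
\begin{equation}\label{improve}
\cG_{u^{(i+1)}}V^{(i)}\le\cG_{u^{(i)}}V^{(i)}=0 .
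\end{equation}
By Lemma \ref{L1}, every trajectory of $u^{(i+1)}$ from any point $x$ tends to $0$ and costs at most $V^{(i)}(x)$. By \eqref{eval} its cost is $V^{(i+1)}(x)$. Hence $0\le V\le V^{(i+1)}\le V^{(i)}$, and the induction continues.
\end{proof}

To pass to the limit we use a familiar fact from calculus.

\begin{lemma}\label{L3}
Let $Z_i\in C^1(\Omega)$ converge pointwise to $Z$, and let $\{\nabla Z_i\}$ be equicontinuous at each point of $\Omega$. Then $Z\in C^1(\Omega)$, and $\nabla Z_i\to\nabla Z$ pointwise.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$. For small $h$ the mean value theorem gives
\[
|Z_i(x+h)-Z_i(x)-\nabla Z_i(x)^th|\le|h|\,\omega(|h|),
\]
where $\omega$ is independent of $i$ and $\omega(0+)=0$. Thus $\{\nabla Z_i(x)\}$ is bounded. Each of its cluster points satisfies the same inequality with $Z$ in place of $Z_i$, and is therefore the gradient of $Z$ at $x$. As the limit of an equicontinuous sequence, $\nabla Z$ is continuous.
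\end{proof}

\begin{proposition}\label{P2}
In the setting of Proposition \ref{P1}, let $\{\nabla V^{(i)}\}$ be equicontinuous at each point of $\Omega$.
\begin{itemize}
\item[(i)] We have $\bar V\in C^1(\Omega)$, and $\nabla V^{(i)}\to\nabla\bar V$, $u^{(i)}\to\cK\bar V$ pointwise in $\Omega$. The function $\bar V$ solves \eqref{hjb} in $\Omega$.
\item[(ii)] Let $y$ be an optimal trajectory from $x\in\Omega$, and let $\tau$ be its exit time from $\Omega$. If $\tau=\infty$, then $\bar V(x)=V(x)$. Otherwise $0\le(\bar V-V)(x)\le(\bar V-V)(y(\tau))$.
\end{itemize}
In particular, $\bar V=V$ in $\Omega$ if optimal trajectories do not leave $\Omega$, or if $\bar V=V$ on $\partial\Omega$.
\end{proposition}

\begin{proof}
Lemma \ref{L3} and the continuity of $\cP_U$ give the convergence statements. The limit of \eqref{ghjb} is $\cG_{\cK\bar V}\bar V=0$, which is \eqref{hjb} by \eqref{min}.

Thus $\cG_v\bar V\ge0$ in $\Omega$ for all $v\in U$. For $T<\tau$, \eqref{chain} and optimality give
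\[
\bar V(x)-\bar V(y(T))\le\int_0^Tc(y,u)\,dt\le V(x)-V(y(T)).
\]
So $e=\bar V-V$ satisfies $e(x)\le e(y(T))$. As a decreasing limit of continuous functions, $e$ is upper semicontinuous on $\R^d$, and $e(0)=0$. Let $T\uparrow\tau$. If $\tau=\infty$, then $y(T)\to0$ as in Lemma \ref{L1}. This proves (ii).
\end{proof}

\begin{remark}
Since $V$ does not increase along optimal trajectories, $\bar V=V$ on every sublevel set of $V$ contained in $\Omega$. In particular, $\bar V=V$ everywhere if equicontinuity holds on every bounded domain. If $\bar V$ is continuous on $\bar\Omega$, as assumed in \cite{KK}, then equality on $\partial\Omega$ is also necessary for equality in $\Omega$.
\end{remark}

\section{Feedback control of a stochastic system}

\subsection{The second order HJB equation}
Now the state obeys
\[
dy=(f(y)+g(y)u)\,dt+g_1(y)\,dW,\qquad y(0)=x,
\]
where $W$ is a Wiener process, and $f,g,g_1$ are Lipschitz continuous and vanish at $0$. Controls are adapted, and $\cJ$ is the expectation of the integral in \eqref{cost}. We add $\frac12\operatorname{Tr}[g_1^t\nabla^2Z\,g_1]$ to $\cL_vZ$ and $\cG_vZ$. This term does not depend on $v$, so \eqref{min} remains valid.

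As in \cite{KK}, the value function is taken to be radially unbounded and of class $C^2(\R^d)$, and to solve \eqref{hjb}. Then \eqref{proper} follows as before, because $\nabla^2V\ge0$ at a minimum. In the definition of $\cA(\Omega)$, convergence is almost sure and the cost is the expected cost. In Algorithm \ref{alg} we require $V^{(i)}\in C^2(\R^d)$. The statement \eqref{eval} is no longer automatic (Example 1), and we have to say which solution of \eqref{ghjb} is meant.

\begin{assumption}\label{A2}
$V^{(0)}\ge0$ in $\R^d$. For $i\ge1$, if $\cJ(\cdot,u^{(i)})$ is finite on $\R^d$, then $V^{(i)}$ is this function.
\end{assumption}

Lemma \ref{L1} is replaced by the usual supermartingale argument, see e.g.\ \cite{Ku}.

\begin{lemma}\label{L4}
Let $u$ be a locally Lipschitz feedback, and let $Z\in C^2(\R^d)$ satisfy $Z\ge0$ and $\cG_uZ\le0$. Then the closed loop process does not explode, and $\cJ(\cdot,u)\le Z$. If $\cJ(\cdot,u)=Z$, then $y(t)\to0$ almost surely.
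\end{lemma}

\begin{proof}
Let $\sigma_n$ be the exit time from the ball of radius $n$. By It\^o's formula, $Z(y(t))+\int_0^tc\,ds$, stopped at $\sigma_n$, is a nonnegative supermartingale. Hence $\E\int_0^{\sigma_n}c\,dt\le Z(x)$. The function $\psi=\log(1+|x|^2)$ satisfies $\cL_v\psi\le C(1+c(\cdot,v))$, and so
\[
\log(1+n^2)\,\mathbb P(\sigma_n\le T)\le\psi(x)+C(T+Z(x)).
\]
Thus $\sigma_n\to\infty$ and $\cJ(x,u)\le Z(x)$. By Fatou's lemma the unstopped process is a supermartingale too. If $\cJ(\cdot,u)=Z$, this gives $\E Z(y(T))\le\E\int_T^\infty c\,dt\to0$. The nonnegative supermartingale $Z(y(t))$ then tends to $0$ almost surely. Since $V\le Z$, \eqref{proper} applies.
\end{proof}

\subsection{Convergence of the iteration}

\begin{proposition}\label{P3}
In the setting of this section and under Assumption \ref{A2}, the conclusions of Proposition \ref{P1} hold.
\end{proposition}

\begin{proof}
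Suppose that $V^{(i)}\ge0$. The feedback $u^{(i+1)}$ is locally Lipschitz and vanishes at $0$. By \eqref{improve} and Lemma \ref{L4}, its cost is at most $V^{(i)}$. This cost is therefore $V^{(i+1)}$, and $0\le V\le V^{(i+1)}\le V^{(i)}$. Lemma \ref{L4} with $Z=V^{(i+1)}$ gives $y(t)\to0$ almost surely.
\end{proof}

\begin{proposition}\label{P4}
In the setting of Proposition \ref{P3}, let $\{\nabla V^{(i)}\}$ and $\{\nabla^2V^{(i)}\}$ be equicontinuous at each point of $\Omega$.
\begin{itemize}
\item[(i)] We have $\bar V\in C^2(\Omega)$, the first and second derivatives of $V^{(i)}$ converge pointwise in $\Omega$ to those of $\bar V$, and $\bar V$ solves \eqref{hjb} in $\Omega$.
\item[(ii)] The feedback $u^*=\cK V$ is optimal. If $\Omega$ is bounded, $y$ is the trajectory of $u^*$ from $x\in\Omega$, and $\tau$ is its exit time from $\Omega$, then
\[
0\le(\bar V-V)(x)\le\E\big[(\bar V-V)(y(\tau));\,\tau<\infty\big].
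\]
\end{itemize}
In particular, for bounded $\Omega$ we have $\bar V=V$ in $\Omega$ if these trajectories almost surely stay in $\Omega$, or if $\bar V=V$ on $\partial\Omega$.
\end{proposition}

\begin{proof}
For (i), apply Lemma \ref{L3} to $V^{(i)}$ and then to its partial derivatives, and pass to the limit in \eqref{ghjb}.

Lemma \ref{L4} with $Z=V$ shows that $\cJ(\cdot,u^*)=V$, and then that $y(t)\to0$ almost surely. The function $e=\bar V-V$ satisfies $\cL_{u^*}e=\cG_{u^*}\bar V\ge0$ in $\Omega$. Let $\tau_n$ be the minimum of $n$ and the first time at which $y$ is within $1/n$ of $\partial\Omega$. Then $\tau_n\uparrow\tau$, and It\^o's formula gives $e(x)\le\E e(y(\tau_n))$. Since $e$ is bounded and upper semicontinuous on $\bar\Omega$, and $e(0)=0$, Fatou's lemma yields (ii).
\end{proof}

\begin{remark}
If equicontinuity holds at every point of $\R^d$ and $V^{(0)}\le C(1+V)$, then $\bar V=V$ everywhere. Indeed, $e\le2CV$ on large spheres. Applying (ii) to large balls and using optional stopping, we get $e(x)\le2C\,\E\int_{\sigma_n}^\infty c\,dt\to0$.
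\end{remark}

\section{Examples}

Here we justify the two corrections. Throughout, $U=\R$ and $R=1$. For nonoptimal fixed points of policy iteration in the different setting of ergodic control, see \cite{A}.

\subsection*{Example 1: Nonuniqueness in the linear stochastic equation}
Let $d=1$, $g=0$, and $dy=-y\,dt+\sqrt{2/3}\,y\,dW$. Put $V=\sqrt{1+x^2}-1$ and
\[
\ell=-\cL_0V=x^2(1+x^2)^{-1/2}-\tfrac13x^2(1+x^2)^{-3/2}.
\]
Then $y(t)\to0$ almost surely, and $\E V(y(t))\le|x|e^{-t}$. Hence $V$ is the value function, and the zero feedback is admissible. Since $\cL_0x^4=0$, the pairs $u^{(i)}=0$, $V^{(i)}=V+ix^4$ satisfy Algorithm \ref{alg}, and $V^{(i)}$ increases. So \cite[Lemma 2 and Proposition 3]{KK} need a selection rule such as Assumption \ref{A2}.

\subsection*{An auxiliary scalar iteration}
The remaining examples rest on a discounted iteration which stalls on an interval where the running cost is constant. Let $p$ be smooth on $[0,\infty)$, with
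\[
p(\zeta)=3\zeta\ \text{ on }[0,1],\qquad p>0\ \text{ and }\ p'<3\ \text{ on }(1,2],\qquad p'=\tfrac32\ \text{ near }2.
\]
Set $v_*(\zeta)=-2\int_0^\zeta p$ and $\kappa=3v_*+p^2$. Then $\kappa'=2p(p'-3)$. On $[0,1]$ we have $v_*=-3\zeta^2$ and $\kappa=0$. The pair $(p,v_*)$ is a fixed point of the iteration
\begin{equation}\label{scalar}
3v_i=b_iv_i'+b_i^2+\kappa,\qquad b_{i+1}=-\tfrac12v_i'.
\end{equation}

\begin{lemma}\label{L5}
There are smooth functions $b_i,v_i$ on $[0,\infty)$, $i\ge0$, which satisfy \eqref{scalar}, with $(b_i,v_i)=(0,0)$ on $[0,1]$ and $(b_i,v_i)=(p,v_*)$ on $[2,\infty)$.
\end{lemma}

\begin{proof}
Let $b_0=-\kappa'/3$ on $[0,2]$ and $b_0=p$ on $[2,\infty)$. These expressions agree near $2$. Suppose that $b_i$ is smooth, has the stated form, and is positive on $(1,2]$, as is true for $i=0$. Continue $v_*$ from $[2,\infty)$ to a smooth solution $v_i$ of the linear equation in \eqref{scalar} on $(1,\infty)$, and set $v_i=0$ on $[0,1]$.

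To prove smoothness at $1$, we show by induction on $n\ge0$ that $z=\partial^nv_i$ tends to $0$ as $\zeta\downarrow1$. Parametrize $(1,2]$ by $t\in[0,\infty)$, with $\dot\zeta=-b_i(\zeta)$ and $\zeta(0)=2$. Differentiating \eqref{scalar} $n$ times gives
\[
\dot z=-(3-nb_i')z+\partial^n(b_i^2+\kappa)+\sum_{j=2}^n\binom nj\partial^jb_i\,\partial^{n+1-j}v_i .
\]
As $t\to\infty$, both $b_i'$ and the inhomogeneous terms tend to $0$. Hence $z\to0$.

It remains to show that $b_{i+1}>0$ on $(1,2]$. With $q_i=\kappa-3v_i$ we have $2b_ib_{i+1}=b_i^2+q_i$, so it suffices to prove $q_i>0$ there. For $i=0$ this follows from $b_0q_0'=3q_0$ and $q_0(2)=p(2)^2$. For $i\ge1$, the difference $w=v_{i-1}-v_i$ satisfies $\dot w=-3w+(b_{i-1}-b_i)^2$ and vanishes at $t=0$. Thus $w\ge0$, and $q_i\ge q_{i-1}>0$.
\end{proof}

Below $d=2$, $(r,\theta)$ are polar coordinates, $x^\perp=(-x_2,x_1)$, and $f=-x/\max(1,r)$. The control acts on the angle only.

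\subsection*{Example 2: A deterministic problem with $\bar V\ne V$}
Choose $p$ so that, in addition, $p=2\zeta$ for $\zeta\ge6$ and $\int_0^6p=36$. Then $v_*=\kappa=-2\zeta^2$ for $\zeta\ge6$. Let $\theta\in[0,2\pi)$ and $s=1-1/r$. For a smooth function $w$ which vanishes at $0$ and on $[6,\infty)$, define
\[
[w]_n=s^nw(\theta/s^2)\quad\text{for }r>1,\qquad [w]_n=0\quad\text{for }r\le1 .
\]
This function vanishes for $6\le\theta<2\pi$. With $\zeta=\theta/s^2$, its derivatives in $s$ and $\theta$ are $s^{n-1}(nw-2\zeta w')$ and $s^{n-2}w'$. Hence, on $\R^2$, $[w]_1$ is continuous, $[w]_2$ is Lipschitz, and $[w]_3$ is $C^1$ provided $w'(0)=0$.

Fix $M>\max|\kappa+2\zeta^2|$, and set
\[
g=x^\perp/\max(1,r),\qquad \ell=Mr\min(r,1)+r^{-2}[\kappa+2\zeta^2]_2 .
\]
These data have the properties required in Section 2. To $(b,v)=(b_i,v_i)$ or $(p,v_*)$ we associate
\[
u=r^{-1}[b-2\zeta]_1,\qquad Z=\tfrac12Mr^2+[v+2\zeta^2]_3\in C^1(\R^2).
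\]
For $r\le1$ we have $u=\cK Z=0$ and $\cG_uZ=0$. For $r>1$,
\[
\nabla Z^tf=-Mr-\frac{s^2}{r^2}(3v-2\zeta v'-2\zeta^2),\qquad \nabla Z^tg=\frac sr(v'+4\zeta),
\]
and therefore
\[
\cG_uZ=\frac{s^2}{r^2}(-3v+bv'+b^2+\kappa),\qquad \cK Z=r^{-1}\big[-\tfrac12v'-2\zeta\big]_1 .
\]
For every control we have $\dot r=-\min(r,1)$. So all trajectories enter the unit disc and tend to $0$ exponentially, and the feedbacks above are admissible. The pairs $(b_i,v_i)$ thus give iterates $(u^{(i)},V^{(i)})$ of Algorithm \ref{alg}. The pair $(p,v_*)$ gives a radially unbounded $C^1$ solution of \eqref{hjb}. By \eqref{chain} this solution is $V$, and its feedback is optimal.

Now take
\[
\Omega=\{r<2\}\setminus\{r\ge1,\ s^2\le\theta\le2s^2\}.
\]
This set is bounded, open, and contains $0$. It is connected, since each of its points can be moved along a circle to the ray $\theta=\pi$. By Lemma \ref{L5}, $V^{(i)}=V^{(0)}$ on $\bar\Omega$ for all $i$. All hypotheses of \cite[Proposition 2]{KK} are therefore satisfied. Nevertheless,
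\[
\bar V-V=3\theta^2/s>0\qquad\text{for }1<r<2,\quad 0<\theta<s^2 .
\]

\subsection*{Example 3: A stochastic problem with $\bar V\ne V$}
This time choose $p$ to be the restriction of a smooth, odd, $2\pi$-periodic function. Extend $b_i$ oddly, and $v_i,v_*,\kappa$ evenly, from $[0,\pi]$ to smooth functions of the angle $\theta\in[-\pi,\pi]$. Let $s=\max(r-1,0)$ and $\varphi(r)=\int_0^se^{-1/\sigma}d\sigma$, so that $s^2\varphi''=\varphi'$. Take a smooth function $\beta(r)$ equal to $0$ for $r\le2$ and to $\pi/2$ for $r\ge3$, and put $\mu=\sqrt{\varphi'/3}\,\sin\beta$. Let $\Phi(r)$ be smooth, with $\Phi=r^2$ near $0$, $\Phi'>0$ for $r>0$, and $\Phi'=M>\max(|\kappa|+|v_*|)$ for $r\ge1$. The data
\[
g=\frac\mu\varphi\,x^\perp,\qquad g_1=\sqrt2\,s\cos\beta\,\frac xr,\qquad \ell=\min(r,1)\Phi'+\mu^2\kappa(\theta),
\]
with $g=0$ for $r\le2$, are Lipschitz continuous, and $\ell>0$ away from $0$. Since $\cL_0\varphi=-3\mu^2$, the smooth functions $u=\mu\,b(\theta)$ and $Z=\Phi+\varphi\,v(\theta)$ satisfy
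\[
\cG_uZ=\mu^2(-3v+bv'+b^2+\kappa),\qquad \cK Z=-\tfrac12\mu v' .
\]
For every control, $dr=-\min(r,1)\,dt+\sqrt2\,s\cos\beta\,dW$. Thus $r$ never exceeds $\max(3,r(0))$, reaches $[0,1]$ in finite expected time, and then decays deterministically. By It\^o's formula and bounded convergence, the pairs $(b_i,v_i)$ give admissible iterates with $V^{(i)}=\cJ(\cdot,u^{(i)})$. For the same reason the value function is $V=\Phi+\varphi v_*$, which is smooth and radially unbounded.

On the closure of the domain $\Omega=\{r<4\}\setminus\{r\ge1,\ 1\le|\theta|\le2\}$ all $V^{(i)}$ coincide. So Assumption \ref{A2} and the hypotheses of \cite[Proposition 4]{KK} hold. However, $\bar V-V=3\varphi\,\theta^2>0$ for $1<r<4$ and $0<|\theta|<1$.

\section*{Concluding remarks}
Admissibility and monotonicity both come from the inequality \eqref{improve}, once stability is read off from the tail of the cost. The control constraint needs no separate estimate, because the projection enters only as a Lipschitz continuous minimizer. Equicontinuity in $\Omega$ yields the HJB equation in $\Omega$, but optimality of the limit also depends on where the optimal trajectories go. As in \cite{KK}, we have not addressed how the existence of smooth iterates, or their equicontinuity, can be verified from the data.

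\begin{thebibliography}{99}

\bibitem{A} A. Arapostathis, \emph{On the non-uniqueness of solutions to the average cost HJB for controlled diffusions with near-monotone costs}, arXiv:1309.6307.

\bibitem{B} D. P. Bertsekas, \emph{Value and policy iteration in optimal control and adaptive dynamic programming}, arXiv:1507.01026.

\bibitem{EAH} T. Ehring, B. Azmi and B. Haasdonk, \emph{On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems}, arXiv:2507.09994.

\bibitem{H} R. A. Howard, \emph{Dynamic Programming and Markov Processes}, MIT Press, 1960.

\bibitem{KK} S. Kundu and K. Kunisch, \emph{Policy iteration for Hamilton-Jacobi-Bellman equations with control constraints}, arXiv:2004.03558.

\bibitem{Ku} H. J. Kushner, \emph{Stochastic Stability and Control}, Academic Press, 1967.

\bibitem{LL} R. J. Leake and R.-W. Liu, \emph{Construction of suboptimal control sequences}, SIAM J. Control 5 (1967), 54--63.

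\bibitem{LPC} J. Y. Lee, J. B. Park and Y. H. Choi, \emph{Invariantly admissible policy iteration for a class of nonlinear optimal control problems}, arXiv:1402.4187.

\bibitem{LS} J. Y. Lee and R. S. Sutton, \emph{Integral policy iterations for reinforcement learning problems in continuous time and space}, arXiv:1705.03520 (2017).

\bibitem{SL} G. N. Saridis and C.-S. G. Lee, \emph{An approximation theory of optimal control for trainable manipulators}, IEEE Trans. Systems Man Cybernet. 9 (1979), 152--159.

\bibitem{WZ} Z. Wang and Z. Zhou, \emph{Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients}, arXiv:2612.43583.

\end{thebibliography}

\end{document}
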